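\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\setlist{nosep,leftmargin=*}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Risk}{R_P}

\title{The sharp cost of discarding observations in hard-margin SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Draw \(m\) independent observations, discard at most \(b\) of them after
inspecting the sample, and train the exact homogeneous hard-margin support
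vector machine on the rest. For \(b=0\), Hanneke and Kontorovich proved the
risk bound \(O((k+\log(1/\delta))/m)\), where \(k\) is the squared ratio of
radius to margin. The finite-dimensional theory of discarded constraints
suggests that \(k\) should simply become \(k+b\). We show that this is false.
Up to universal constants, the correct replacement is
\[
 k+b\log\left(e+\frac{k^2}{b^2}\min\left\{b,\log\frac{em}b\right\}\right).
\]
In particular, at \(b=k\) an extra factor of order
\(\min\{\log k,\log\log(m/k)\}\) is necessary and sufficient. The lower bound
holds on separable data, for every choice of discards that maximizes the
margin. The upper bound holds for all laws and all choices of discards.

The example is an SVM instance that decodes an error-correcting code: a few
deletions select a codeword, and the separator then misclassifies an unseen
atom named by that codeword. We also show that the largest expected mass of
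test points that \(b\) targeted deletions can turn into errors is
\(\binom{k^2+b}{b}^{\Theta(1)}/m\), and that a stable compression scheme
covering the errors of the SVM needs size of order \(k^2\).
\end{abstract}

\section{Introduction and overview of the construction}

Hanneke and Kontorovich~\cite{HK26} removed the logarithm from the
high-probability margin bound for the SVM by counting deletion sets. Their
count, \(\exp(8k+2q)\) for sets of size \(q\), requires every deleted vector
to be misclassified. We ask how much of their risk bound survives when
\(b\) further vectors may be deleted without this requirement. This section
explains the mechanism, and Section~\ref{sec:def} gives the definitions and
statements.

\subsection{Why free deletions matter}

A natural way to protect the SVM from outliers is to discard the \(b\)
observations whose removal gives the largest margin. For a convex program in
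\(d\) variables, discarding \(b\) violated constraints changes the numerator
of the risk bound from \(d\) to \(O(d+b)\)~\cite{Cal10,CG11}. The theorem
of~\cite{HK26} allows \(k\) to stand in for \(d\) when \(b=0\), so one expects
\(O(k+b)\) in general.

The obstruction is that a discarded vector may have score only slightly below
one. Its deletion then carries information while hardly moving the separator.
Many such deletions can together specify a long message at a small geometric
cost.

\subsection{An SVM that reads a message}

We build a block with four kinds of vectors. One \emph{anchor} fixes a
reference coordinate. Each of \(n\) \emph{switches} is sampled about once.
There are \(2^n\) frequently sampled \emph{guides}, which force one component
of the separator to be a prescribed Lipschitz function of the set of retained
switches. Finally, there are many \emph{targets}.

We choose the function to be constant except near the words of a code of
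distance \(2d\). At a codeword, the separator misclassifies one target. The
block has squared norm \(O(n/\sqrt d)\). By deleting \(O(d)\) switches, one
can select among \((n/d)^{\Omega(d)}\) targets. Among so many targets, one is
likely to be unseen even if each has mass \(d\log(n/d)/m\).

Take \(d=n^{2/3}\). The squared norm and the number of deletions now have the
same order, and the error mass, in units of \(1/m\), exceeds both by a factor
\(\log n\). All guides must be sampled, which limits \(n\) to about
\(\log m\). This is the source of the iterated logarithm. We also make the
separator slightly shorter at codewords, so that maximizing the margin
selects the harmful deletions without help from an adversary.

\subsection{Why the example cannot be improved}

The upper bound has three steps.
\begin{enumerate}
\item Reveal deletion bits as in~\cite{HK26}, using an additional potential
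term to pay for deleted vectors that are not misclassified.
\item Stop when the conditional variance of the separator reaches a chosen
level, and count the remaining possibilities by a local Perceptron cover.
\item Balance the two costs and apply the ghost-sample argument.
\end{enumerate}

\subsection{Earlier work}

Two upper bounds were available, with numerators as follows. A union bound
applied to~\cite{HK26} gives \(k+b\log(em/b)\). The uniform margin bound of
Larsen and Schalburg~\cite{LS25} gives \(b+k\log(em/k)\). Both lose a full
logarithm at \(b=k\). The lower bound of~\cite{GKL20} exhibits some bad
large-margin halfspace, and does not concern the exact SVM of a subsample.
Removal under a bound on combinatorial dimension is studied in~\cite{CGLS}.
Targeted attacks are studied in~\cite{GKM21}, and attacks on the SVM by
\emph{insertion} of correctly labeled points in~\cite{BHQS21}. Stable
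compression gives the optimal dimension-based SVM bound~\cite{BHMZ20} and was
the route to the margin bound taken in~\cite{HK21}.

The covariance identity, the variance potential, and the ghost-sample
reduction used below come from~\cite{HK26}. Unseen atoms are a standard
lower-bound device~\cite{AO07}, and Feldman~\cite{F16} used affine functions
indexed by a code in lower bounds for convex learning. Perceptron covers
appear in~\cite{Z02}. Section~\ref{sec:target} uses greedy
coresets~\cite{Cl10}, branching on violated constraints~\cite{M95}, and
Tuza's disjoint-events argument~\cite{T87}.

\section{Notation, definitions, and results}
\label{sec:def}

\subsection{Minimum-norm separators}

We work in a separable infinite-dimensional real Hilbert space. Logarithms
are natural, \([n]=\{1,\ldots,n\}\), and \(c,C\) are positive universal
constants, which we do not optimize. The \emph{score} of \(u\) at \(x\) is
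\(\ip ux\). A vector is \emph{feasible} for a finite set if all its scores on
that set are at least one. The \emph{separator} of the set is its feasible
vector of minimum norm.

We use two standard facts~\cite[Lemmas A.1 and A.2]{HK26}. If \(u\) is the
separator and \(v\) is feasible, then
\begin{equation}\label{eq:pyth}
 \norm v^2\ge\norm u^2+\norm{v-u}^2.
\end{equation}
The separator also has a KKT representation
\begin{equation}\label{eq:kkt}
 u=\sum_i\alpha_ix_i,\qquad \alpha_i\ge0,\qquad
 \alpha_i>0\ \Longrightarrow\ \ip u{x_i}=1,
\end{equation}
and hence \(\sum_i\alpha_i=\norm u^2\). Conversely, a feasible \(u\) with such
a representation is the separator, since \(\ip uv\ge\norm u^2\) for every
feasible \(v\).

\subsection{The model with discards}

Labels are absorbed into the signed observations \(Z=YX\), whose Borel law is
\(P\). The risk is \(\Risk(u):=P(\ip uZ\le0)\). Let \(\mathcal P_k\) be the
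set of laws on the unit ball for which some \(u\) with \(\norm u^2\le k\)
satisfies \(\ip uZ\ge1\) almost surely.

Draw \(Z_1,\ldots,Z_m\) independently from \(P\). For \(D\subseteq[m]\), let
\(u_D\) be the separator of \(\{Z_i:i\notin D\}\), when it exists, and put
\[
 r_m:=\max_{i\le m}\norm{Z_i},\qquad K_D:=r_m^2\norm{u_D}^2.
\]
Fix an integer \(0\le b<m\). An \emph{optimal trimming} is a set \(D\) that
minimizes \(\norm{u_D}\), or equivalently maximizes the margin, subject to
\(|D|\le b\). Define \(\psi(k,0,m):=k\) and, for \(b\ge1\),
\[
 \psi(k,b,m):=
 k+b\log\left(e+\frac{k^2}{b^2}\min\left\{b,\log\frac{em}b\right\}\right).
\]

When the discards may depend on the test point, the relevant quantities are
\[
 V_b:=P\{z:\ip{u_D}z\le0\text{ for some }D\text{ with }|D|\le b\},
 \qquad
 \mathcal V(k,b):=\sup_{m>b}\ \sup_{P\in\mathcal P_k}m\,\E V_b.
\]
Measurability follows from~\cite[Lemma A.4]{HK26}, since there are finitely
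many sets \(D\).

A \emph{stable certificate} of size \(\sigma\) at budget \(k\) is defined on
the finite subsets \(S\) of the unit ball whose separator has squared norm at
most \(k\). It assigns to \(S\) a subset \(\mathsf C(S)\subseteq S\) of size
at most \(\sigma\) and a region \(\mathsf E(S)\), subject to two conditions.
\begin{enumerate}
\item The region \(\mathsf E(S)\) is disjoint from \(S\) and contains every
point of the unit ball at which the separator of \(S\) has negative score.
\item If \(\mathsf C(S)\subseteq S'\subseteq S\), then
\(\mathsf E(S')=\mathsf E(S)\).
\end{enumerate}
A stable compression scheme that reproduces the SVM classifier gives such a
certificate, whatever its reconstruction map.

\subsection{Main results}

\begin{theorem}[Lower bound for optimal trimming]\label{thm:lower}
For every \(k\ge2\) and all integers \(b\ge0\) and \(m\ge k+b\), there is a
finitely supported \(P\in\mathcal P_k\) such that, with probability at least
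\(3/4\), every optimal trimming \(D\) satisfies
\[
 \boxed{\Risk(u_D)\ge c\,\frac{\psi(k,b,m)}m.}
\]
\end{theorem}

\begin{theorem}[Matching bound for arbitrary discards]\label{thm:upper}
Let \(P\) be any law, \(0\le b<m\), and \(\delta\in(0,1)\). With probability
at least \(1-\delta\), every \(D\) with \(|D|\le b\) for which \(u_D\) exists
satisfies
\[
 \boxed{\Risk(u_D)\le\frac Cm\left(\psi(K_D,b,m)+\log\frac1\delta\right).}
\]
\end{theorem}

For \(P\in\mathcal P_k\) we have \(K_D\le k\), so the theorems match
throughout the range \(m\ge k+b\). The ratio \(\psi(k,k,m)/k\) is unbounded.
Thus no bound with numerator \(C(k+b+\log(1/\delta))\) holds.

\begin{theorem}[Targeted deletions]\label{thm:target}
There is a universal \(k_0\) such that, for all integers \(k\ge k_0\) and
\(b\ge1\),
\[
 \boxed{\binom{k^2+b}b^{c}\le\mathcal V(k,b)\le\binom{k^2+b}b^{C}.}
\]
Moreover, for \(b=k^2\) there are \(m\ge e^{cb}\) and \(P\in\mathcal P_k\)
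with \(\E V_b\ge1/24\).
\end{theorem}

\begin{corollary}[Stable compression needs quadratic size]\label{cor:comp}
For integers \(k\ge k_0\), the least size of a stable certificate at budget
\(k\) lies between \(ck^2\) and \(20k^2\).
\end{corollary}

\section{From codes to the lower bound}
\label{sec:lower}

\subsection{Prescribing the separator}

Let \(e_0,e_1,\ldots,e_n\) be orthonormal, and let \(\mathcal Y\) be a
subspace orthogonal to them. For \(T\subseteq[n]\), write
\(\one_T:=\sum_{i\in T}e_i\) and \(\xi_T:=\one_T-\one_{[n]\setminus T}\).
The first lemma makes the \(\mathcal Y\)-component of the separator equal to
any sufficiently slowly varying function of the retained switches.

\begin{lemma}[Steering]\label{lem:steer}
Let \(0<a\le1/2\) and \(\mu:=a\sqrt n\ge1\). Suppose that
\(\Phi:2^{[n]}\to\mathcal Y\) satisfies
\begin{equation}\label{eq:slow}
 \norm{\Phi(T)}\le\mu,\qquad
 \ip{\Phi(T)-\Phi(T')}{\Phi(T)}\le a^2|T\triangle T'|
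 \qquad(T,T'\subseteq[n]).
\end{equation}
Put \(\kappa:=6an\). There are vectors of norm at most two, namely an anchor
\(x_0=e_0/\sqrt\kappa\), switches \(x_1,\ldots,x_n\), and guides
\((p_T)_{T\subseteq[n]}\), with the following property. For every \(T\), the
separator of the anchor, all guides, and the switches indexed by \(T\) is
\[
 \boxed{w_T:=\sqrt\kappa\,e_0+a\one_{[n]}+a\one_T+\Phi(T).}
\]
Moreover, \(\norm{w_T}^2=\kappa+a^2(n+3|T|)+\norm{\Phi(T)}^2\le9an\).
\end{lemma}

\begin{proof}
Define
\[
 x_i:=(1-2a)x_0+e_i,\qquad
 p_T:=\theta_Tx_0+\frac{\Phi(T)-a\xi_T}\mu,\qquad
 \theta_T:=1+\frac{a^2(3|T|-n)-\norm{\Phi(T)}^2}\mu.
\]
Since \(\kappa\ge6\), the anchor and the switches have squared norm at most
two. Also \(|\theta_T|\le1+2\mu\le3\mu\), so
\(\norm{p_T}^2\le9\mu^2/\kappa+2\le3\).

The vector \(w_T\) has score exactly one at \(x_0\), at \(x_i\) for
\(i\in T\), and at \(p_T\). For any two sets \(T,T'\),
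\[
 \mu\ip{w_{T'}-w_T}{p_T}
 =a^2|T\triangle T'|-\ip{\Phi(T)-\Phi(T')}{\Phi(T)}\ge0.
\]
Hence every \(w_{T'}\) is feasible for every guide. Finally,
\[
 w_T=3a\sum_{i\in T}x_i+\mu p_T
     +\bigl(\kappa-3a(1-2a)|T|-\mu\theta_T\bigr)x_0.
\]
The last coefficient is at least \(6an-3an-a\sqrt n-2a^2n\ge0\). This is a
representation of the form~\eqref{eq:kkt}, so \(w_T\) is the separator. The
norm formula is immediate, and its value is at most \(6an+5a^2n\le9an\).
\end{proof}

\subsection{One block}

Let \(d_0\ge4096\) be a sufficiently large universal integer. For integers
\(d,\rho\ge d_0\), set
\[
 n:=\rho d,\qquad a:=4/\sqrt d,\qquad W:=\rho^d,\qquad M:=W^3.
\]
Note that \(W\ge n\) and \(M\le2^n\). A \emph{colored code} is a family
\(\Gamma\) of subsets of \([n]\), each of size at most \(n-d\) and at
pairwise Hamming distance at least \(2d\), together with a map
\(\chi:\Gamma\to[M]\).

Given a colored code, take orthonormal \(y_0,\ldots,y_M\in\mathcal Y\) and
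define
\[
 \Phi(T):=5y_0+\sum_{Q\in\Gamma}
 \left(1-\frac{|T\triangle Q|}d\right)_+(2y_{\chi(Q)}-y_0).
\]
At most one summand is nonzero. Write \(\omega(T)\in[0,1]\) for its weight,
with \(\omega(T)=0\) if there is none. Then
\begin{equation}\label{eq:dip}
 \norm{\Phi(T)}^2=20+5(1-\omega(T))^2\le25.
\end{equation}
Two sets at distance one cannot receive positive weight from different
codewords. It follows that
\(\norm{\Phi(T)-\Phi(T')}\le\sqrt5\,|T\triangle T'|/d\) for all \(T,T'\).
Since \(5\sqrt5<16\) and \(\mu=4\sqrt\rho\ge5\), condition~\eqref{eq:slow}
holds.

The \emph{block} consists of the vectors of Lemma~\ref{lem:steer} and the
targets
\[
 v_j:=x_0-y_j\qquad(j\in[M]),
\]
which satisfy \(\norm{v_j}^2\le2\). Because \(\omega([n])=0\), the vector
\(w_{[n]}\) is feasible for the whole block. Every subset of the block
therefore has a separator of squared norm at most \(9an\). Put
\[
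 F(T):=\kappa+a^2(n+3|T|)+20\le9an.
\]

\begin{lemma}[A nearly shortest separator makes an error]\label{lem:block}
Let \(u\) be the separator of the anchor, all guides, the switches indexed by
\(T\), and some set of targets.
\begin{enumerate}[label=(\alph*)]
\item If \(T\in\Gamma\) and \(v_{\chi(T)}\) is absent, then
\(\norm u^2=F(T)\) and \(\ip u{v_{\chi(T)}}=-1\).
\item In all cases \(\norm u^2\ge F(T)\). If \(\ip u{v_j}\ge0\) for every
\(j\in[M]\), then \(\norm u^2\ge F(T)+1/3\).
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), \(w_T\) has score \(-1\) at \(v_{\chi(T)}\) and score one at every
other target. It is therefore feasible, and \(u=w_T\).

For (b), write \(\omega=\omega(T)\). By \eqref{eq:pyth} and~\eqref{eq:dip},
\[
 \norm u^2-F(T)\ge5(1-\omega)^2+\norm{u-w_T}^2.
\]
This is at least \(5/4\) if \(\omega\le1/2\). Otherwise \(w_T\) has score
\(1-2\omega<0\) at some target. If \(u\) has nonnegative score there, then
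\(\norm{u-w_T}^2\ge(2\omega-1)^2/2\). The minimum of
\(5(1-\omega)^2+(2\omega-1)^2/2\) is \(5/14>1/3\).
\end{proof}

\subsection{Reaching a codeword from a random sample}

The set of observed switches is random. We need a code that can be reached
from a typical such set, in a requested color, by deleting switches that were
observed only once.

\begin{lemma}[A reachable code]\label{lem:code}
Let \((T,T_1,j)\) be any random triple with \(T_1\subseteq T\subseteq[n]\) and
\(j\in[M]\). There is a deterministic colored code for which, with probability
at least \(1-2/n\), either \(|T_1|<n/4\) or
\begin{equation}\label{eq:reach}
 T\setminus I\in\Gamma\ \text{ and }\ \chi(T\setminus I)=j
 \quad\text{for some }I\subseteq T_1\text{ with }|I|=16d.
\end{equation}
\end{lemma}

\begin{proof}
Independently mark each set of size at most \(n-d\) with probability
\(W^{-4}\), and give each marked set a uniform color. Let \(\Gamma\) consist
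of the marked sets that have no other marked set at distance less than
\(2d\).

Fix a triple with \(|T_1|\ge n/4\). The number of candidates \(T\setminus I\)
is at least \((\rho/64)^{16d}\ge W^8\). Each is marked with color \(j\) with
probability \(W^{-7}\), so the probability that none is so marked is at most
\(e^{-W}\le1/W\).

Order the candidates, and condition on \(Q\) being the first one marked with
color \(j\). Every other set is still marked with probability at most
\(W^{-4}\). At most \((e\rho/2)^{2d}\le W^3\) sets lie within distance \(2d\)
of \(Q\). Hence \(Q\notin\Gamma\) with conditional probability at most
\(1/W\). The total failure probability is at most \(2/W\le2/n\). Average over
the triple, and fix a code that does at least as well as the average.
\end{proof}

\begin{lemma}[Occupancy]\label{lem:occ}
Suppose that each switch has mass \(1/m\), and that the anchor and each guide
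have mass at least \(2n^2/m\). With probability at least \(1-151/n\), a sample
of size \(m\) contains at least \(n/4\) switches exactly once, and contains
the anchor and every guide at least \(n^2\) times.
\end{lemma}

\begin{proof}
A switch occurs exactly once with probability \(\pi=(1-1/m)^{m-1}\ge1/e\). Two
given switches both do so with probability
\((1-1/m)(1-2/m)^{m-2}\le\pi^2m/(m-1)\). Since \(n\le m\), the number of such
switches has variance at most \(2n\). By Chebyshev's inequality, it is below
\(n/4\) with probability at most \(150/n\). By Chernoff's inequality, the
second assertion fails with probability at most
\((2^n+1)e^{-n^2/4}\le1/n\).
\end{proof}

\subsection{Margin maximization finds the unseen targets}

\begin{proposition}[Many blocks]\label{prop:many}
Let \(d,\rho\ge d_0\) and \(\rho d\le\min\{b,\log(m/b)\}\). There is a
finitely supported \(P\in\mathcal P_{9b\rho/\sqrt d}\) such that, with
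probability at least \(3/4\), every optimal trimming satisfies
\[
 \boxed{\Risk(u_D)\ge\frac{b\log\rho}{64m}.}
\]
\end{proposition}

\begin{proof}
Place \(\nu:=\lfloor b/(16d)\rfloor\) copies of the block in mutually
orthogonal subspaces. Then \(\nu\ge b/(32d)\ge\rho/32\), and every separator
is the sum of its blockwise separators. Assign mass \(1/m\) to each switch,
\((\log W)/m\) to each target, and \(2n^2/m\) to each anchor and guide. The
total is at most one, because
\[
 n+M\log W+2n^2(2^n+1)\le e^n\le m/b.
\]
Put the remaining mass on the anchors. Halving all vectors gives a law on the
unit ball with a feasible vector of squared norm at most
\(36an\nu\le9b\rho/\sqrt d\). Scaling affects neither optimal trimmings nor
risks, so we continue with the unscaled vectors.

\emph{Good blocks.}
In one block, let \(T\) index the observed switches, and let \(T_1\) index
those observed exactly once. Each target is unseen with probability
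\((1-(\log W)/m)^m\ge W^{-2}\), and these events are pairwise negatively
correlated. The number of unseen targets thus has mean at least \(W\) and
variance at most its mean. It vanishes with probability at most
\(1/W\le1/n\). Let \(j\) be the least index of an unseen target, with \(j=1\)
if there is none.

The law of \((T,T_1,j)\) depends on neither the block nor the code. Choose the
code by Lemma~\ref{lem:code}. Call a block \emph{good} if the conclusions of
Lemma~\ref{lem:occ} hold, \(v_j\) is unseen, and \eqref{eq:reach} holds. A
block is bad with probability at most \(154/n\). By Markov's inequality, with
probability at least \(3/4\) the number \(\beta\) of bad blocks satisfies
\begin{equation}\label{eq:bad}
 \beta\le616\nu/n.
\end{equation}
Fix a sample with this property.

\emph{A price for deletions.}
Define the \emph{cost} of a set of discards in a block to be the squared norm
of the resulting block separator, plus \(3a^2\) times the number of
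observations discarded there.

In a good block, discarding the \(16d\) observations in~\eqref{eq:reach}
costs exactly \(F(T)\), by Lemma~\ref{lem:block}(a). We claim that every
choice costs at least \(F(T)\), and at least \(F(T)+1/3\) unless some target
receives a negative score. If all copies of the anchor or of a guide are
discarded, the cost is at least \(3a^2n^2\ge9an+1\), which suffices.
Otherwise, let \(T'\) index the retained switches. At least \(|T|-|T'|\)
observations were discarded, and \(F(T')+3a^2(|T|-|T'|)=F(T)\). The claim
follows from Lemma~\ref{lem:block}(b).

\emph{Comparison with an optimal trimming.}
Let \(D^\circ\) use the discards~\eqref{eq:reach} in every good block and no
discards elsewhere. Then \(|D^\circ|\le b<|D^\circ|+16d(\beta+1)\). Let \(D\)
be an optimal trimming. Since \(\norm{u_D}\le\norm{u_{D^\circ}}\) and
\(3a^2\cdot16d=768\), the total cost of \(D\) exceeds that of \(D^\circ\) by
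at most \(768(\beta+1)\). In a bad block, \(D^\circ\) costs at most \(9an\)
and \(D\) costs at least zero.

Let \(G\) be the number of good blocks in which \(u_D\) gives no target a
negative score. The claim and~\eqref{eq:bad} yield
\[
 G\le3\bigl(9an\beta+768(\beta+1)\bigr)
 \le C\nu\left(\frac1{\sqrt d}+\frac1n+\frac1\rho\right).
\]
For \(d_0\) large enough, both \(G\) and \(\beta\) are at most \(\nu/4\). At
least \(\nu/2\) targets are then misclassified, and
\[
 \Risk(u_D)\ge\frac\nu2\cdot\frac{d\log\rho}m\ge\frac{b\log\rho}{64m}.
 \qedhere
\]
\end{proof}

The additive part of the rate comes from the usual orthonormal example.

\begin{lemma}[The additive term]\label{lem:base}
For \(k\ge2\) and \(m\ge k+b\), there is a finitely supported
\(P\in\mathcal P_k\) such that, with probability at least \(3/4\), every
optimal trimming has risk at least \((k+b)/(96m)\).
\end{lemma}

\begin{proof}
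Let \(j:=\lfloor k\rfloor-1\ge k/3\). Give each of \(e_1,\ldots,e_j\) mass
\((j+b)/(16jm)\), and give \(e_0\) the remainder. A separator is the sum of
the distinct retained atoms. An optimal trimming therefore maximizes the
number of absent atoms, and every absent atom is an error.

With probability at least \(3/4\), at most \((j+b)/4\) observations differ
from \(e_0\). If \(b\ge j\), all of them can be discarded. If \(b<j\), at
least \(j/2\) atoms are already unseen. In both cases an optimal trimming
leaves at least \(j/2\) atoms absent, and their mass is at least
\((j+b)/(32m)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:base} covers \(b=0\). For \(b\ge1\), put
\[
 \ell:=\min\{b,\log(m/b)\},\qquad X:=\ell\min\{1,k/b\}^2.
\]
Using \(b\log\max\{1,k/b\}\le k\), we obtain
\begin{equation}\label{eq:psi}
 \psi(k,b,m)\le3k+b\log(e+1+X).
\end{equation}
If \(X\le(9d_0)^3\), Lemma~\ref{lem:base} again suffices. Otherwise take
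\(\rho:=\lfloor X^{1/3}/9\rfloor\) and \(d:=\lfloor\ell/\rho\rfloor\). Since
\(\rho^2\le X\le\ell\), we have \(d\ge\rho\ge d_0\) and
\(\ell/2\le\rho d\le\ell\). Furthermore,
\[
 \frac{9b\rho}{\sqrt d}\le\frac{9\sqrt2\,b\rho^{3/2}}{\sqrt\ell}
 \le b\sqrt{X/\ell}\le k.
\]
Proposition~\ref{prop:many} gives a law in \(\mathcal P_k\) with risk at
least \(cb\log(e+1+X)/m\). By~\eqref{eq:psi}, either this law or the law of
Lemma~\ref{lem:base} proves the theorem.
\end{proof}

\section{From a stopped entropy argument to the matching bound}

\subsection{Counting with free deletions}

For fixed vectors \(x_1,\ldots,x_N\), write \(u_A\) for the separator of those
indexed outside \(A\). Let \(H\) denote Shannon entropy, \(h\) binary entropy,
and \(\log_+\) the positive part of the logarithm.

\begin{theorem}[Deletion count]\label{thm:count}
Let \(x_1,\ldots,x_N\) lie in the unit ball, \(k>0\), and \(1\le b\le N\). Let
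\(\mathcal F\) be a family of \(q\)-subsets of \([N]\). Suppose that each
\(B\in\mathcal F\) admits a set \(D\) with \(|D|\le b\) such that
\(u_{B\cup D}\) exists, has squared norm at most \(k\), and has nonpositive
score at \(x_i\) for all \(i\in B\). Then
\[
 \boxed{\log|\mathcal F|\le18\,\psi(k,b,N)+3q.}
\]
\end{theorem}

Assume \(\mathcal F\ne\varnothing\), and fix one witness \(D\) for each
member. Draw \(B\) uniformly from \(\mathcal F\), and put
\[
 U:=u_{B\cup D},\qquad A:=\{i:\ip U{x_i}<1\}.
\]
Then \(B\subseteq A\) and \(|A\setminus B|\le b\). The KKT coefficients of
\(U\) vanish on \(A\). By the variance of \(U\) we mean
\(\E\norm{U-\E U}^2\).

\begin{lemma}[Partition into cells of small variance]\label{lem:part}
For every \(t_0>0\), there is a partition of \(\mathcal F\) such that \(U\)
has conditional variance at most \(t_0\) in each cell, and the cell \(\Pi\)
containing \(B\) satisfies
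\[
 H(\Pi)\le18k+2q+6b+b\log_+\frac{k^2}{bt_0}.
\]
\end{lemma}

\begin{proof}
Put \(\lambda:=\min\{1,\sqrt{bt_0}/k\}\) and
\[
 \Psi(t):=\int_0^t\left(9\log\frac{ek}s
 +\frac{\lambda^2k^2}{\max\{s,t_0\}^2}\right)ds\qquad(0\le t\le k).
\]
This function is nonnegative, increasing, and concave, and
\(\Psi(k)\le18k+2b\).

We grow a binary tree. At a node, all expectations are conditional on reaching
that node. Let \(\bar u\) and \(t\le k\) be the mean and variance of \(U\)
there. Stop if \(t\le t_0\). Otherwise, averaging~\eqref{eq:kkt} gives the
identity of~\cite[Lemma 3.1]{HK26},
\[
 t=\E\norm U^2-\norm{\bar u}^2
  =\sum_i(\E\alpha_i)\bigl(1-\ip{\bar u}{x_i}\bigr).
\]
Since \(\sum_i\E\alpha_i\le k\), some \(i\) has \(\E\alpha_i>0\) and
\(1-\ip{\bar u}{x_i}\ge\tau:=t/k\). Split according to whether \(i\in A\).
Put \(p:=\Pp(i\in A)\) and \(p':=\Pp(i\in A\setminus B)\). The two properties
of \(i\) give \(p<1\) and \(p>0\), respectively. No index is therefore queried
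twice along a path, and the tree is finite.

Let
\[
 g:=\E[\ip U{x_i}\mid i\notin A]-\E[\ip U{x_i}\mid i\in A].
\]
The first conditional mean is at least one, and the second is at most
\(p'/p\). Hence
\[
 pg\ge1-\ip{\bar u}{x_i}\ge\tau,\qquad g\ge1-p'/p.
\]
If \(t_{\rm next}\) is the variance at the random child, the law of total
variance gives
\[
 \Delta:=t-\E t_{\rm next}\ge p(1-p)g^2.
\]
We claim that
\begin{equation}\label{eq:pay}
 h(p)\le2p+2p'\log\frac e\lambda+\Delta\Psi'(t).
\end{equation}
For \(p>1/2\), the term \(2p\) suffices. For \(p\le1/2\), we have
\(\Delta\ge pg^2/2\ge\tau^2/(2p)\). Since \(\log x\le x^2/2\), every \(z>0\)
satisfies
\[
 h(p)\le p\log\frac ep
 \le p\log\frac ez+\frac{z^2}{2p}
 \le p\log\frac ez+\Delta\frac{z^2}{\tau^2}.
\]
If \(p'\ge p/2\), the choice \(z=\lambda\) proves~\eqref{eq:pay}, because
\(t>t_0\). If \(p'<p/2\), then \(g\ge1/2\) and \(p\le8\Delta\). The choice
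\(z=\tau\) now gives \(h(p)\le9\Delta\log(e/\tau)\), and \eqref{eq:pay}
follows again.

By concavity, \(\Delta\Psi'(t)\le\Psi(t)-\E\Psi(t_{\rm next})\). Weight
\eqref{eq:pay} by the probability of the node and sum over internal nodes.
The left sides add to the entropy of the leaf, and the potential terms
telescope. The weighted sums of \(p\) and \(p'\) are the expected numbers of
queried indices in \(A\) and in \(A\setminus B\). Thus
\[
 H(\Pi)\le2(q+b)+2b\log\frac e\lambda+18k+2b,
\]
which is the stated bound.
\end{proof}

\begin{lemma}[Size of a cell]\label{lem:cell}
With \(s:=\lfloor8t_0\rfloor\), each cell has at most
\(2^{q+b+1}\binom{2N+s}s\) members.
\end{lemma}

\begin{proof}
Let \(\bar u\) be the mean of \(U\) in the cell. At least half of the members
satisfy \(\norm{U-\bar u}^2\le2t_0\). For such a member, start at
\(v=\bar u\). While some \(i\) has \(|\ip{U-v}{x_i}|\ge1/2\), add
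\(\pm x_i/2\) to \(v\), using the sign of this inner product. Each step
reduces \(\norm{U-v}^2\) by at least \(1/4\), so there are at most \(s\)
steps.

The final \(v\) is determined by a multiset of at most \(s\) signed indices,
and so has at most \(\binom{2N+s}s\) possible values. It satisfies
\[
 B\subseteq\{i:\ip v{x_i}\le1/2\}\subseteq A.
\]
Each value of \(v\) therefore accounts for at most \(2^{q+b}\) sets \(B\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Put \(L:=\log(eN/b)\ge1\), \(\ell:=\min\{b,L\}\), and \(t_0:=b/(9\ell)\). If
\(b\le L\), then \(s=0\). Otherwise \(s\le b/L\le N\), and
\[
 \log\binom{2N+s}s\le\frac bL\log\frac{3eNL}b\le3b.
\]
In either case, the two lemmas give
\[
 \log|\mathcal F|=H(\Pi)+H(B\mid\Pi)
 \le18k+3q+13b+b\log_+\frac{k^2\ell}{b^2}
 \le18\,\psi(k,b,N)+3q.\qedhere
\]
\end{proof}

\subsection{The statistical transfer}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
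The case \(b=0\) is~\cite[Theorem 2.1]{HK26}, so let \(b\ge1\). For an integer
\(j\ge1\), define
\[
 R_j:=\max\bigl\{P(\ip{u_D}Z\le0,\ \norm Z\le r_m):
 |D|\le b,\ u_D\text{ exists},\ K_D\le j\bigr\},
\]
with an empty maximum equal to zero.

Draw a pool of \(m+q\) observations, where \(1\le q\le m\). Regard the
complement of a \(q\)-set \(B\) as the training sample. Count \(B\) if all its
points lie within the training radius and are misclassified by a single
\(u_D\) allowed in the definition of \(R_j\). Given its complement, \(B\) is
counted with probability at least \(R_j^q\). For every counted set, the
training radius equals the largest radius in the pool. After division by this
common radius, Theorem~\ref{thm:count} applies to the counted sets. Since
\(\psi(j,b,m+q)\le2\psi(j,b,m)\), exchangeability gives
\[
 \E R_j^q\le\binom{m+q}q^{-1}e^{36\psi(j,b,m)+3q}
 \le\left(\frac qm\right)^qe^{36\psi(j,b,m)+3q}.
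\]
By Markov's inequality,
\[
 \Pp(R_j>e^4q/m)\le e^{36\psi(j,b,m)-q}.
\]
This inequality is trivial for \(q>m\). Take
\(q_j:=\lceil36\psi(j,b,m)+j+\log(2/\delta)\rceil\). With probability at least
\(1-\delta/2\), we have \(R_j\le e^4q_j/m\) for all \(j\).

By~\cite[Lemma 4.2]{HK26}, the mass \(P(\norm Z>r_m)\) exceeds \(x\) with
probability at most \(e^{-mx}\). It is thus at most \(\log(2/\delta)/m\) with
probability at least \(1-\delta/2\). On the intersection of these events, use
\(j=\lceil K_D\rceil\). Some observation is retained, so \(K_D\ge1\). Hence
\(j\le2K_D\) and \(\psi(j,b,m)\le3\psi(K_D,b,m)\), and the theorem follows.
\end{proof}

\section{From targeted deletions to a compression lower bound}
\label{sec:target}

Throughout this section, \(k\ge k_0\) is an integer. For integers
\(1\le x\le y\),
\begin{equation}\label{eq:binom}
 x\log(1+y/x)\le\log\binom{x+y}x\le x\log\bigl(e(1+y/x)\bigr).
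\end{equation}
In particular, changing \(x\) and \(y\) by bounded factors changes
\(\log\binom{x+y}x\) by a bounded factor.

\subsection{A greedy upper bound}

\begin{lemma}[Vulnerable indices]\label{lem:greedy}
For \(b\ge1\), we have \(\mathcal V(k,b)\le\binom{20k^2+b+2}{b+1}\).
\end{lemma}

\begin{proof}
Fix \(m+1\) vectors in the unit ball whose separator has squared norm at most
\(k\). By exchangeability, it suffices to bound the number of indices that
have nonpositive score under some \(u_A\) with \(|A|\le b+1\).

For such an \(A\), start with \(J=E=\varnothing\) and repeat the following
step. Let \(w\) be the separator of the vectors indexed by \(J\). Choose
\(i\notin E\) maximizing \(\eta:=1-\ip w{x_i}\), with ties broken in a fixed
order. Stop if \(\eta\le1/(4k)\). Otherwise ask whether \(i\in A\). Add \(i\)
to \(E\) if it is, and to \(J\) if it is not.

Put \(G:=\norm{u_A}^2-\norm w^2\). By \eqref{eq:pyth} and~\eqref{eq:kkt},
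\[
 \norm{u_A-w}^2\le G\le2\bigl(\norm{u_A}^2-\ip{u_A}w\bigr)\le2k\max\{\eta,0\}.
\]
By~\eqref{eq:pyth}, an addition to \(J\) lowers \(G\) by at least
\(\eta^2\ge\max\{G^2/(4k^2),1/(16k^2)\}\). While \(G\) remains positive, each
addition therefore raises \(1/G\) by at least \(1/(4k^2)\). After \(4k^2\)
additions we have \(G\le1\), and at most \(16k^2\) more can follow. Thus
\(|J|\le20k^2\).

At termination, \(\norm{u_A-w}\le1/\sqrt2<3/4\), while \(w\) has score at
least \(3/4\) at every index outside \(E\). Every index misclassified by
\(u_A\) must then belong to \(E\). It was queried after at most \(b\) positive
and at most \(20k^2\) negative answers. The preceding answers determine the
query, and there are fewer than \(\binom{20k^2+b+2}{b+1}\) such answer
strings.
\end{proof}

\subsection{Matching examples}

For \(b\le k^2\), we use the block of Section~\ref{sec:lower}. For larger
\(b\), a block without guides is enough.

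\begin{lemma}[A block for many deletions]\label{lem:linear}
Let \(s:=2\lfloor k^2/2^{15}\rfloor\) and \(n\ge16s\). There is a family
\(\Gamma\) of \(\lceil(n/(4s))^{s/2}\rceil\) subsets of \([n]\), each of size
\(s\), and there are distinct vectors \(x_0,\ldots,x_n\) and
\((v_Q)_{Q\in\Gamma}\) in the unit ball with the following properties. The
separator of all these vectors has squared norm at most \(k\). If
\(T\subseteq Q\in\Gamma\) and \(|T|\ge3s/4\), then the separator of \(x_0\),
\((x_i)_{i\in T}\), and any targets other than \(v_Q\) has negative score at
\(v_Q\).
\end{lemma}

\begin{proof}
A uniform \(s\)-set meets a fixed \(s\)-set in at least \(s/2\) points with
probability at most \(2^s(s/n)^{s/2}\). Greedy selection therefore gives a
family of the stated size with pairwise intersections smaller than \(s/2\).
Put \(a:=8/\sqrt s\le1/2\), \(\kappa:=as\), and
\[
 x_0:=e_0/\sqrt\kappa,\qquad x_i:=(1-a)x_0+e_i,\qquad
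 v_Q:=5x_0-\one_Q/\sqrt s.
\]
These vectors have norm at most two, and \(2\sqrt\kappa\,e_0\) is feasible for
all of them. After they are halved, there is a feasible vector of squared norm
\(16\kappa=128\sqrt s\le k\).

In the unscaled block, the vector
\[
 \sqrt\kappa\,e_0+a\one_T
 =a\sum_{i\in T}x_i+\bigl(\kappa-a(1-a)|T|\bigr)x_0
\]
has score one at \(x_0\) and at \(x_i\) for \(i\in T\). Its score at
\(v_{Q'}\) is \(5-8|T\cap Q'|/s\). This is at least one for \(Q'\ne Q\), and
at most \(-1\) for \(Q'=Q\). By~\eqref{eq:kkt}, this vector is the required
separator.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:target}]
The upper bound follows from Lemma~\ref{lem:greedy} and~\eqref{eq:binom}.

Suppose first that \(b<k^2\), and put \(d:=\lfloor b/(144d_0)^2\rfloor\). If
\(d<d_0\), then \(b\) is bounded by a universal constant. The estimate
\(\mathcal V(k,b)\ge k/128\) from Lemma~\ref{lem:base} then suffices.

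If \(d\ge d_0\), take one block from Section~\ref{sec:lower} with
\(\rho:=\lfloor k/(144\sqrt d)\rfloor\ge d_0\). After halving, it has a
feasible vector of squared norm at most \(36an=144\rho\sqrt d\le k\). For
large \(m\), give each switch and target mass \(1/m\), each guide mass
\(2n^2/m\), and the anchor the remainder. Apply Lemma~\ref{lem:code} with
\(T,T_1\) as before, but with \(j\) uniform on \([M]\) and independent of the
sample. The target \(v_j\) is unseen with probability at least \(1/3\). By
Lemmas~\ref{lem:block}(a) and~\ref{lem:occ}, some \(16d\le b\) deletions make
it an error with probability at least \(1/3-153/n\ge1/4\). Hence
\[
 \mathcal V(k,b)\ge\frac{\rho^{3d}}4\ge\exp\bigl(cb\log(ek^2/b)\bigr).
\]

Now suppose that \(b\ge k^2\). Use Lemma~\ref{lem:linear} with
\(n:=\lfloor b/64\rfloor\), and let \(m:=4|\Gamma|\). Then
\(m\ge n2^{s-2}/s>b\). Give each target mass \(1/m\), each switch mass
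\(4/m\), and the anchor the remainder, which is at least \(1/2\).

Fix \(Q\in\Gamma\). Its target is unseen with probability at least \(1/3\). By
Markov's inequality, more than a quarter of its switches are unseen with
probability at most \(4e^{-4}\), and the sample contains more than \(b\)
switch observations with probability at most \(1/16\). The anchor is unseen
with probability at most \(2^{-m}\). With probability at least \(1/6\), we can
therefore make \(v_Q\) an error by deleting all switch observations outside
\(Q\). Thus \(\E V_b\ge1/24\), while
\[
 \log m\ge ck^2\log(eb/k^2).
\]
In both ranges, \eqref{eq:binom} gives the required lower bound. Taking
\(b=k^2\) gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comp}]
Suppose that a stable certificate has size \(\sigma\). In the block of
Lemma~\ref{lem:linear}, let \(S_Q\) consist of the anchor, the switches
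indexed by \(Q\), and all targets except \(v_Q\). The regions
\(\mathsf E(S_Q)\) are distinct, since \(v_Q\) is the only target in
\(\mathsf E(S_Q)\).

Form a random subset \(S'\) of the block by keeping each vector independently
with probability \(1/(n+1)\). By stability, the events
\(\mathsf C(S_Q)\subseteq S'\subseteq S_Q\) are disjoint. Each has probability
at least \(e^{-1}(n+1)^{-\sigma}\), because \(S_Q\) omits at most \(n\)
vectors. Therefore
\[
 \left(\frac n{4s}\right)^{s/2}\le e(n+1)^\sigma.
\]
Letting \(n\to\infty\) gives \(\sigma\ge s/2\ge ck^2\).

For the upper bound, run the procedure of Lemma~\ref{lem:greedy} on \(S\) with
\(A=\varnothing\), breaking ties by a fixed total order on the unit ball. Let
\(\mathsf C(S)\) consist of the vectors selected, and let
\(\mathsf E(S):=\{z:\ip wz<3/4\}\) for the final \(w\). The estimates in that
proof give the size bound and the first condition of a certificate. Removing
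unselected vectors does not change the run, which gives the second.
\end{proof}

\section{Conclusion}

The squared norm \(k\) acts as a dimension for the SVM when every deleted
vector is misclassified. It ceases to do so when deletions may have small
effects, because the remaining constraints can combine those effects into a
chosen error. With \(b\) discards, the worst-case risk at fixed confidence has
order \(\psi(k,b,m)/m\), and ordinary margin maximization attains this worst
case. For deletions chosen separately for each test point, and for stable
compression, the governing parameter is \(k^2\). In particular, the bound
of~\cite{HK26} cannot be recovered by representing the SVM as a stable
compression scheme of size \(O(k)\).

\end{document}
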